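# SHARP EXPONENTIAL RATES IN DENSITY ESTIMATION FOR ASSOCIATED RANDOM VARIABLES WITH GEOMETRICALLY DECREASING COVARIANCES

Claude

*Autonomous unpublished manuscript*

Consider a stationary associated sequence $\{X_n, n\ge1\}$ with marginal density $f$, and the estimator $f_n(x)=n^{-1}\sum_{k=1}^n\phi_n(x,X_k)$, where $\phi_n$ has supremum and second moment $O(h_n)$ and satisfies mild regularity conditions. Assuming geometric decay of the covariances and a moment bound for pairs of observations, we prove that $\Pr(\sup_x|f_n(x)-f(x)|\ge\varepsilon)\le e^{-k_1n/h_n}$ for large $n$, as for independent observations. For nondegenerate $\phi_n$ and small fixed $\varepsilon$ we find the exact exponent, which is that of the independent case. Without the bound for pairs we obtain the order $n/(h_n\log h_n)$. Examples show that this logarithm is then needed, that no slower decay of the covariances suffices, and that the restriction on $\varepsilon$ cannot be dropped.

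*Keywords:* Associated random variables; density estimation; uniform consistency; exponential rate; large deviations

*AMS Subject Classification:* 62G07, 60F10, 60E15

## 1. INTRODUCTION

Let $\{X_n,n\ge1\}$ be a strictly stationary sequence of random variables with marginal density $f$. We suppose that it is associated in the sense of Esary, Proschan and Walkup (1967), that is,
$$\operatorname{Cov}\big(F(X_1,\dots,X_n),G(X_1,\dots,X_n)\big)\ge0$$
for all $n$ and all coordinatewise nondecreasing $F,G$ for which the covariance exists.

Histograms, kernel estimators and orthogonal series estimators of $f$ all have the form
$$f_n(x)=\frac1n\sum_{k=1}^n\phi_n(x,X_k)\tag{1.1}$$
with $\phi_n$ a Borel function on $R^2$. Fix a nonempty set $D\subset R$ and write $\Delta_n=\sup_{x\in D}|f_n(x)-f(x)|$. For independent observations and regular $\phi_n$ with supremum and variance $O(h_n)$, Földes and Révész (1974) showed that
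$$\Pr(\Delta_n\ge\varepsilon)\le e^{-k_1n/h_n}\quad\text{for large }n,\tag{1.2}$$
where $k_1=k_1(\varepsilon)>0$.

Dewan and Prakasa Rao (1999) stated (1.2) for associated sequences such that
$$\frac1n\sum_{j=1}^n\operatorname{Cov}(X_1,X_j)=O(e^{-n\theta}),\qquad\theta>3/2.\tag{1.3}$$
The left side of (1.3) is at least $\operatorname{Var}(X_1)/n$, so the condition cannot be met (*cf.* Henriques and Oliveira, 2005). If the term $j=1$ is omitted, it forces all the other covariances to vanish, and the variables are then independent.

Strong consistency and almost sure rates for kernel estimators under association were studied by Roussas (1991), Bagai and Prakasa Rao (1995), Masry (2002) and Douge (2007). The exponential bounds known to us fall short of (1.2). Henriques and Oliveira (2005) used the blocking method of Ioannides and Roussas (1999), in which the exponent is divided by a block length growing with $n$. Under geometric decay of the covariances, the inequalities of Kallabis and Neumann (2006) and Doukhan and Neumann (2007) give, for fixed $\varepsilon$, an exponent of order at most $(n/h_n)^{1/3}$. For geometrically strongly mixing sequences, Theorem 2 of Merlevède, Peligrad and Rio (2009) gives at best $n/(h_n\log^2n)$. Exact exponents for kernel estimators from independent samples are due to Louani (1998); see also Gao (2003).

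Here we prove (1.2) under geometric decay of the covariances and a moment bound for pairs of observations. For nondegenerate $\phi_n$ and small fixed $\varepsilon$, we show further that the dependence does not change the constant in the exponent. We also determine what is lost when these hypotheses are relaxed. The main tool is a covariance inequality for products of functions of the $X_k$ which need not be monotone (Lemma 3.2). Its error is relative to the expectations of the products, rather than to their suprema. This allows us to compare the Laplace transform of $f_n(x)$ directly with that of the independent case.

## 2. THE MAIN THEOREMS

Let $2\le h_n\le n$ and $h_n\to\infty$. Let $A>0$, $\theta>0$, $C\ge2$, $\beta\ge1$ and $0<\eta\le1$ be constants. Write $\mathrm{TV}$ for total variation on $R$, and put
$$r(k)=\sup_{s,t}\operatorname{Cov}\big(1\{X_1>s\},1\{X_{1+k}>t\}\big).$$
The conditions below are required for $n\ge n_0$, and only such $n$ are considered. If $\Delta_n$ is not measurable, probabilities are outer probabilities.

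**(A1)** $r(k)\le Ae^{-\theta k}$ for all $k\ge1$.

**(A2)** For every $x\in D$,
$$\sup_y|\phi_n(x,y)|\le h_n,\qquad E\phi_n^2(x,X_1)\le Ch_n,\qquad \mathrm{TV}(\phi_n(x,\cdot))\le Ch_n^\beta .$$

**(A3)** There are $\delta_n\to0$ and $N_n\ge2$, with $\log N_n=o(n/h_n)$, having the following properties. First, $\sup_{x\in D}|Ef_n(x)-f(x)|\le\delta_n$. Secondly, there are a set $D_n\subset D$ of at most $N_n$ points and sets $B_{n,z}$, $z\in D_n$, each a union of at most $C$ intervals with $\Pr(X_1\in B_{n,z})\le n^{-2}$, such that every $x\in D$ has some $z\in D_n$ with
$$|\phi_n(x,y)-\phi_n(z,y)|\le\delta_n\quad\text{for all }y\notin B_{n,z}.\tag{2.1}$$

**(A4)** $E|\phi_n(x,X_1)\phi_n(x,X_{1+k})|\le Ch_n^{1-\eta}$ for all $x\in D$ and $k\ge1$.

**THEOREM 2.1** *Let $\{X_n\}$ be stationary and associated, and put $\rho_n=3\delta_n+2/n$.*

*(i) Under (A1)–(A4) there is $c>0$, depending only on $A,\theta,C,\beta,\eta$, such that for all $\varepsilon>0$ and $n\ge n_0$,*
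$$\Pr(\Delta_n\ge\varepsilon+\rho_n)\le2N_n\exp\Big\{-\frac{cn\min(\varepsilon,\varepsilon^2)}{h_n}\Big\}.\tag{2.2}$$
*In particular, (1.2) holds for every $\varepsilon>0$.*

*(ii) Under (A1)–(A3) alone, (2.2) holds with $h_n\log h_n$ in the denominator and with $c$ depending only on $A,\theta,C,\beta$.*

To describe the exact exponent, let
$$L_{n,x}(t)=h_nE\Big[e^{t\phi_n(x,X_1)/h_n}-1-t\phi_n(x,X_1)/h_n\Big],$$
$$I_n(\varepsilon)=\inf_{x\in D,\ \sigma=\pm1}\ \sup_{t\ge0}\{t\varepsilon-L_{n,x}(\sigma t)\}.$$
These quantities involve only the marginal law. Put
$$T=\frac{\theta\eta}{160\beta},\qquad
\tau=\begin{cases}T/2&\text{if all the }\phi_n\text{ are nonnegative},\\ 1-T/(e^T-1)&\text{otherwise.}\end{cases}$$

**THEOREM 2.2** *Let $\{X_n\}$ be stationary and associated, and assume (A1)–(A4). If $\varepsilon>0$ satisfies*
$$\limsup_n I_n(\varepsilon)<\tau\varepsilon,\tag{2.3}$$
*then*
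$$\Pr(\Delta_n\ge\varepsilon)=\exp\Big\{-\frac n{h_n}\big(I_n(\varepsilon)+o(1)\big)\Big\},\tag{2.4}$$
*and the same formula holds for an independent sample from $f$.*

*If $v=\liminf_n\sup_{x\in D}E\phi_n^2(x,X_1)/h_n$ is positive, then (2.3) holds for $0<\varepsilon<\tau v$. If in addition $\phi_n\ge0$ and (A1) holds for every $\theta$, with $A=A(\theta)$, then (2.4) holds for every $\varepsilon>0$.*

**COROLLARY 2.3** *Let $\{X_n\}$ be stationary and associated and satisfy (A1). Suppose that $f$ is uniformly continuous, that $E|X_1|^\gamma<\infty$ for some $\gamma>0$, and that the pairs $(X_1,X_{1+k})$ have densities bounded uniformly in $k\ge1$. Let $K$ be a Lipschitz probability density of bounded variation with $|y|K(y)$ bounded. Take $D=R$ and $\phi_n(x,y)=b_n^{-1}K((x-y)/b_n)$, where $b_n\to0$ and $nb_n/\log n\to\infty$. Define*
$$J(\varepsilon)=\sup_{t\ge0}\Big\{t\varepsilon-\|f\|_\infty\int\big(e^{tK(y)}-1-tK(y)\big)\,dy\Big\}.$$
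*Then, for every $\varepsilon>0$, $\Pr(\Delta_n\ge\varepsilon)\le e^{-k_1nb_n}$ for some $k_1>0$ and all large $n$. Moreover,*
$$\lim_n\frac1{nb_n}\log\Pr(\Delta_n\ge\varepsilon)=-J(\varepsilon)$$
*whenever $J(\varepsilon)<\theta\varepsilon/(320\|K\|_\infty)$, and in particular for all sufficiently small $\varepsilon$.*

The last theorem concerns the histogram on $D=(0,1]$ with cells $((j-1)/h_n,j/h_n]$, where $h_n=2\lceil n^\alpha\rceil$ and $0<\alpha<1$. For uniformly distributed observations it satisfies (A2) with $\beta=1$ and (A3) with $\delta_n=0$, $N_n=h_n$. Its exponent is $I_n(\varepsilon)=I(\varepsilon):=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon$.

**THEOREM 2.4** *(a) Let $\{c_k\}$ be any nonincreasing sequence in $(0,1]$. There is a stationary associated sequence with uniform marginals on $(0,1)$, with bivariate densities at most $8$, and with $r(k)\le c_k$ and $\operatorname{Cov}(X_1,X_{1+k})\le c_k$, for which this histogram satisfies*
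$$\Pr(\Delta_n\ge\varepsilon)\ge n^{-b}\,c_{\lceil6\varepsilon n/h_n\rceil}\tag{2.5}$$
*for every $\varepsilon>0$ and all large $n$. Here $b$ depends only on $\alpha$.*

*(b) For every $\theta>0$ there is a stationary associated sequence with uniform marginals satisfying (A1) for which, for some $b'<\infty$ and all large $n$,*
$$\Pr(\Delta_n\ge1)\ge\exp\{-b'n/(h_n\log h_n)\}.$$

*Remarks 2.5* (i) The sequences in Theorem 2.4(a) satisfy (A4) with $\eta=1$, and the index in (2.5) runs through all large integers. If $c_k$ is not $O(e^{-\theta k})$ for any $\theta>0$, then $\limsup k^{-1}\log c_k=0$, and (1.2) fails for every $\varepsilon$. Thus a nonincreasing positive bound on the covariances guarantees (1.2) if and only if it is geometric.

For $c_k=e^{-\theta k}$, formula (2.4) holds when $I(\varepsilon)<\theta\varepsilon/320$ and fails when $I(\varepsilon)>6\theta\varepsilon$. For this histogram, therefore, (2.3) is sharp up to a numerical factor. Theorem 2.4(b) shows that the logarithm in Theorem 2.1(ii) is needed. Hence (A4), which does not appear in Dewan and Prakasa Rao (1999), cannot be omitted from part (i).

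(ii) Suppose that $f$ is bounded and $EX_1^2<\infty$. Replacing the indicators by ramps of width $\delta$ gives the known bound $r(k)\le\delta^{-2}\operatorname{Cov}(X_1,X_{1+k})+2\delta\|f\|_\infty$ (*cf.* Bagai and Prakasa Rao, 1991). So (A1) follows from $\operatorname{Cov}(X_1,X_{1+k})=O(e^{-3\theta k})$.

(iii) Condition (A3) follows from the hypotheses of Földes–Révész type used by Dewan and Prakasa Rao. Indeed, suppose that $Ef_n\to f$ uniformly on $D$, that $E|X_1|^\gamma<\infty$ and that $h_n\log n=o(n)$. Suppose also, for some $\nu>0$, that $\sup_{|x-y|>n^\nu}|\phi_n(x,y)|\to0$, and that $D$ is covered by disjoint intervals of length at least $n^{-\nu}$ on each of which $\phi_n(\cdot,y)$ has Lipschitz constant $n^\nu$.

Take $B_{n,z}=\{|y|>n^{3/\gamma}\}$. Cut $D\cap\{|x|\le n^{3/\gamma}+n^\nu\}$ into polynomially many pieces of diameter at most $n^{-\nu-1}$, each lying in one of the intervals. Then $D_n$ may consist of one point from each piece and one point from the rest of $D$, if that is nonempty.

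(iv) We do not assume that $\phi_n$ is differentiable. Dewan and Prakasa Rao impose their variance bound on the two monotone parts of $\phi_n(x,\cdot)$, which for a kernel requires $h_n$ of order at least $b_n^{-2}$. Condition (A2) allows the order $b_n^{-1}$. When the marginal and bivariate densities are uniformly bounded, the Dirichlet kernel on one period satisfies (A2) and (A4) with $\beta=2$ and $\eta=1/2$.

## 3. SOME LEMMAS

In this section $\{X_n\}$ is stationary and associated, (A1) holds, and $\lambda=\theta/20$. The first lemma is Newman's (1980) domination argument.

**LEMMA 3.1** *(a) Let $F,G,\tilde F,\tilde G$ be bounded Borel functions of $(X_1,\dots,X_n)$ such that $\tilde F\pm F$ and $\tilde G\pm G$ are coordinatewise nondecreasing. Then $|\operatorname{Cov}(F,G)|\le\operatorname{Cov}(\tilde F,\tilde G)$.*

*(b) If $u:R\to[0,1]$ is nondecreasing and $i\ne j$, then $\operatorname{Cov}(u(X_i),u(X_j))\le Ae^{-\theta|i-j|}$.*

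*Proof* By association,
$$2\operatorname{Cov}(\tilde F,\tilde G)\pm2\operatorname{Cov}(F,G)=\operatorname{Cov}(\tilde F+F,\tilde G\pm G)+\operatorname{Cov}(\tilde F-F,\tilde G\mp G)\ge0 .$$
For (b), write $u=\int_0^11\{u>s\}\,ds$. Each set $\{u>s\}$ is a half-line, empty or all of $R$, and the $X_k$ have no atoms, so (A1) applies. ■

Fix a nondecreasing $u:R\to[0,1]$ and a number $V\ge1$. For $0\le s\le1$, let $\mathcal W_s$ be the class of positive Borel functions $w$ such that
$$|\log w(y)-\log w(y')|\le\lambda\min\{1,\ sV|u(y)-u(y')|\}\quad\text{for all }y,y'.$$
An *$s$-product* on a finite index set $S$ is a random variable $\prod_{k\in S}w_k(X_k)$ with all $w_k\in\mathcal W_s$. An empty product equals $1$. Note that $1\in\mathcal W_s\subset\mathcal W_1$ and $1+\lambda u\in\mathcal W_1$.

**LEMMA 3.2** *There is $g_0=g_0(A,\theta)\ge1$ with the following property. Let $g\ge g_0+\lambda^{-1}\log V$ be an integer. If $F$ is an $s$-product on $\{1,\dots,p\}$ and $G$ is an $s$-product on $\{p+g,\dots,n\}$, then*
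$$|\operatorname{Cov}(F,G)|\le s^2e^{-\theta g/2}\,EF\,EG.\tag{3.1}$$

*Proof* We fix $n$ and use downward induction on $g$, for all $p$ and $s$ simultaneously. There is nothing to prove if one of the index sets is empty, as happens when $g\ge n$. Assume (3.1) for all gaps of size at least $2g$.

Multiplying the factors by constants, we may suppose that each of them satisfies $1\le w\le e^\lambda$. Then
$$|w(y)-w(y')|\le e^\lambda\lambda sV|u(y)-u(y')|.\tag{3.2}$$
For $l\ge0$, let $F_l$ be the product of the factors of $F$ with index at most $p-l$, and let $G_l$ be the product of the factors of $G$ with index at least $p+g+l$. Thus $F_l\le F_0=F$ and $G_l\le G_0=G$. Put
$$U_i=1+\lambda u(X_{p-i}),\qquad U_j'=1+\lambda u(X_{p+g+j}),\qquad a_i=se^{\lambda(2i+3g)},$$
$$\tilde F=\sum_{i=0}^{p-1}a_iU_iF_{i+2g},\qquad\tilde G=\sum_{j=0}^{n-p-g}a_jU_j'G_{j+2g}.$$

We first show that $\tilde F\pm F$ is nondecreasing. Increase the coordinate $X_{p-k}$, and let $d\ge0$ be the resulting increment of $u(X_{p-k})$. The term $i=k$ of $\tilde F$ increases by
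$$a_k\lambda d\,F_{k+2g}.\tag{3.3}$$
The products $F_l$ with $l>k$ do not change. For $l\le k$, the product $F_l$ consists of $F_{k+2g}$ and at most $k+2g-l$ further factors. By (3.2) it changes in absolute value by at most $\lambda sVd\,e^{\lambda(k+2g-l)}F_{k+2g}$. Hence the absolute changes in $F$ and in the terms $i\ne k$ of $\tilde F$ add up to at most
$$\lambda sVd\,F_{k+2g}\Big\{e^{\lambda(k+2g)}+(1+\lambda)\sum_{0\le i\le k-2g}a_ie^{\lambda(k-i)}\Big\}.$$
The sum over $i$ is at most $e^{\lambda(2k+g)}/(1-e^{-\lambda})$. So the whole expression is at most
$$a_k\lambda d\,F_{k+2g}\cdot Ve^{-\lambda g}\Big\{1+\frac{1+\lambda}{1-e^{-\lambda}}\Big\}.$$
Since $Ve^{-\lambda g}\le e^{-\lambda g_0}$, this does not exceed (3.3) if $g_0$ is large enough.

By symmetry $\tilde G\pm G$ is also nondecreasing. Lemma 3.1(a) gives
$$|\operatorname{Cov}(F,G)|\le\sum_{i,j}a_ia_j\Gamma_{ij},\qquad \Gamma_{ij}=\operatorname{Cov}(F_{i+2g}U_i,\ U_j'G_{j+2g}).\tag{3.4}$$

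Suppose that $i+j\ge g$. The two arguments of $\Gamma_{ij}$ are $1$-products separated by the gap $g+i+j\ge2g$. By the induction hypothesis,
$$\Gamma_{ij}\le(1+\lambda)^2e^{-\theta(g+i+j)/2}EF\,EG.$$

Suppose that $i+j<g$. Write $F'=F_{i+2g}$, $G'=G_{j+2g}$ and $\delta=e^{-\theta g}$. Applying the induction hypothesis at the two gaps of size $2g$, we get
$$E[F'U_iU_j'G']\le(1+\delta)^2EF'\,E[U_iU_j']\,EG',$$
$$E[F'U_i]\,E[U_j'G']\ge(1-\delta)^2EF'\,EU_i\,EU_j'\,EG'.$$
Subtracting and using Lemma 3.1(b),
$$\Gamma_{ij}\le\{4\operatorname{Cov}(U_i,U_j')+4\delta\,EU_i\,EU_j'\}EF'\,EG'\le4\{\lambda^2A+(1+\lambda)^2\}e^{-\theta g}EF\,EG.$$

Recall that $\theta=20\lambda$. In both cases
$$\Gamma_{ij}\le C_1e^{-10\lambda(g+\max(g,i+j))}EF\,EG,$$
with $C_1=C_1(A,\theta)$. Writing $m=i+j$, we have
$$2m+6g-10\big(g+\max(g,m)\big)\le-12g-2|m-g|.$$
Therefore (3.4) yields
$$\frac{|\operatorname{Cov}(F,G)|}{EF\,EG}\le C_1s^2e^{-12\lambda g}\sum_{m\ge0}(m+1)e^{-2\lambda|m-g|}\le C_2(g+1)s^2e^{-12\lambda g},$$
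with $C_2=C_2(A,\theta)$. If $g_0$ is so large that $C_2(g+1)e^{-2\lambda g}\le1$ for all $g\ge g_0$, this proves (3.1). ■

For a bounded Borel function $\psi$, put
$$S_m=S_m(\psi)=\sum_{k=1}^m\psi(X_k),\qquad\mu=E|\psi(X_1)|,\qquad\kappa=\sup_{k\ge1}E|\psi(X_1)\psi(X_{1+k})|.$$

**LEMMA 3.3** *Let $|\psi|\le1$ and $\mathrm{TV}(\psi)\le V$, where $V\ge1$. Put $g=\lceil g_0+\lambda^{-1}\log V\rceil$ and $Z_m=Ee^{tS_m}$. Then $\mu^2\le\kappa$, and for $|t|\le\lambda/2$ and $m\ge1$,*
$$\Big|\frac{Z_m}{Z_{m-1}Z_1}-1\Big|\le C_3\,t^2g\,e^{4|t|g}(\kappa+V^{-10}),\tag{3.5}$$
*where $C_3=C_3(A,\theta)$.*

*Proof* Let $Vu(y)$ be the variation of $\psi$ on $(-\infty,y]$. Then $|\psi(y)-\psi(y')|\le V|u(y)-u(y')|$. Write $\psi_k=\psi(X_k)$. By Lemma 3.1, $|\operatorname{Cov}(|\psi_1|,|\psi_{1+k}|)|\le V^2Ae^{-\theta k}$. Letting $k\to\infty$ gives $\mu^2\le\kappa$.

Let $W_j=e^{tS_j}$, with $W_j=Z_j=1$ for $j\le0$. Then
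$$Z_m-Z_{m-1}Z_1=\operatorname{Cov}(W_{m-g},e^{t\psi_m})+\operatorname{Cov}(W_{m-1}-W_{m-g},e^{t\psi_m}).\tag{3.6}$$
We have $e^{t\psi}\in\mathcal W_{|t|/\lambda}$ and $e^{-\theta g/2}\le V^{-10}$. By Lemma 3.2, the first covariance is at most $(t/\lambda)^2V^{-10}Z_{m-g}Z_1$ in absolute value.

For the second covariance, let $\sum'$ run over the indices $k\ge1$ with $m-g<k<m$. Then
$$|W_{m-1}-W_{m-g}|\le|t|e^{2|t|g}W_{m-2g}{\sum}'|\psi_k|,\qquad|e^{t\psi_m}-Z_1|\le|t|e^{|t|}(|\psi_m|+\mu).$$
So its absolute value is at most
$$t^2e^{|t|}e^{2|t|g}{\sum}'E\big[W_{m-2g}\,|\psi_k|(|\psi_m|+\mu)\big].\tag{3.7}$$

The function $w=1+\lambda|\psi|$ belongs to $\mathcal W_1$. The variable $|\psi_k|(|\psi_m|+\mu)$ is a linear combination of the $1$-products $1$, $w(X_k)$, $w(X_m)$ and $w(X_k)w(X_m)$. These products and their coefficients are bounded in terms of $\lambda$ only. The mean of the variable is at most $\kappa+\mu^2\le2\kappa$. By Lemma 3.2, each expectation in (3.7) is therefore at most $(2\kappa+C'V^{-10})Z_{m-2g}$, with $C'=C'(\lambda)$.

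Finally, $Z_{m-g}$ and $Z_{m-2g}$ are at most $e^{2|t|g}Z_{m-1}$, and $Z_1\ge e^{-\lambda/2}$. Substitution in (3.6) gives (3.5). ■

Write $h=h_n$. Let $\Psi_n$ be the class of functions $\psi$ with
$$|\psi|\le1,\qquad\mathrm{TV}(\psi)\le5Ch^\beta,\qquad E\psi^2(X_1)\le3C/h.$$
Let $\Psi_n^*$ be the subclass on which $\kappa\le3Ch^{-1-\eta}$. Define
$$\Lambda_\psi(t)=\frac hn\log Ee^{t(S_n-ES_n)},\qquad L_\psi(t)=hE\big[e^{t\psi(X_1)}-1-t\psi(X_1)\big].$$
From now on, constants depend only on $A,\theta,C,\beta$, and also on $\eta$ when $\Psi_n^*$ is involved.

**LEMMA 3.4** *(a) For $\psi\in\Psi_n^*$ and $|t|\le T$ we have $\Lambda_\psi(t)\le C_4t^2$. Moreover, $\Lambda_\psi(t)-L_\psi(t)\to0$ as $n\to\infty$, uniformly over such $\psi$ and $t$.*

*(b) There is $t_0>0$ such that $\Lambda_\psi(t)\le C_4t^2\log h$ for $\psi\in\Psi_n$ and $|t|\le t_0/\log h$.*

*Proof* Apply Lemma 3.3 with $V=5Ch^\beta$, so that $g=(\beta/\lambda)\log h+O(1)$. Let $e_n$ be the right side of (3.5). Multiplying over $m=1,\dots,n$ gives
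$$\log Z_n-n\log Z_1\le ne_n,\qquad\text{and}\qquad|\log Z_n-n\log Z_1|\le2ne_n\ \text{ if }e_n\le\tfrac12.\tag{3.8}$$
Since $\log Z_1\le Z_1-1$, it follows that $\Lambda_\psi(t)\le L_\psi(t)+he_n$. Also $L_\psi(t)\le\frac32Ce^{|t|}t^2$.

In case (a), $T=\lambda\eta/(8\beta)\le\lambda/2$ and $e^{4|t|g}=O(h^{\eta/2})$. Hence $he_n=O(t^2h^{-\eta/2}\log h)$, which proves the first assertion. Further,
$$\log Z_1-(Z_1-1)=O\big((Z_1-1)^2\big)=O(\mu^2)=O(h^{-1-\eta}).$$
Together with (3.8), this proves the second assertion.

In case (b), $\kappa\le3C/h$ by the Cauchy–Schwarz inequality. Take $t_0=(\lambda/2)\log2$. Then $|t|\le\lambda/2$ and $|t|g=O(1)$, so $he_n=O(t^2\log h)$. ■

## 4. PROOFS OF THEOREMS 2.1 AND 2.2

Put $m_n=n/h_n$, which tends to infinity by (A3), and write $\bar S(\psi)=S_n(\psi)-ES_n(\psi)$.

*Proof of Theorem 2.1* As in Földes and Révész (1974), we reduce the supremum to a finite maximum. For $z\in D_n$ and $\sigma=\pm1$, define
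$$\psi_{z,\sigma}(y)=\begin{cases}\sigma\phi_n(z,y)/h,&y\notin B_{n,z},\\1,&y\in B_{n,z}.\end{cases}$$
This function has variation at most $Ch^{\beta-1}+4C$ and second moment at most $C/h+n^{-2}$, so it lies in $\Psi_n$. Under (A4) it has $\kappa\le Ch^{-1-\eta}+2n^{-2}$, so it lies in $\Psi_n^*$.

If $x$ and $z$ are related by (2.1), then for all $y$,
$$\sigma\phi_n(x,y)-\delta_n\le h\psi_{z,\sigma}(y)\le\sigma\phi_n(x,y)+\delta_n+2h1_{B_{n,z}}(y).$$
Use the left inequality for the sample mean and the right one for the expectation. Adding the bias, we obtain
$$\Delta_n\le\rho_n+\max_{z\in D_n,\ \sigma=\pm1}\bar S(\psi_{z,\sigma})/m_n.\tag{4.1}$$
By Markov's inequality, for $t\ge0$,
$$\Pr(\bar S(\psi)\ge m_n\varepsilon)\le\exp\{-m_n(t\varepsilon-\Lambda_\psi(t))\}.\tag{4.2}$$
For (i) take $t=\min\{T,\varepsilon/(2C_4)\}$, and for (ii) take $t=\min\{t_0,\varepsilon/(2C_4)\}/\log h$. In each case Lemma 3.4 gives $\Lambda_\psi(t)\le t\varepsilon/2$. Summing (4.2) over the at most $2N_n$ functions in (4.1) proves both inequalities. Finally, (1.2) follows from (2.2) with $\varepsilon/2$ in place of $\varepsilon$, because $\rho_n\to0$ and $\log N_n=o(m_n)$. ■

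*Proof of Theorem 2.2* If $\phi_n\ge0$, then $L_{n,x}(-t)\le L_{n,x}(t)$ for $t\ge0$, so only $\sigma=1$ matters in the definition of $I_n$. Call $\sigma=1$ admissible in this case, and call both signs admissible otherwise.

Let $x\in D$ and let $\sigma$ be admissible. The function $\psi=\sigma\phi_n(x,\cdot)/h$ lies in $\Psi_n^*$. The function $L(t)=L_\psi(t)=L_{n,x}(\sigma t)$ is convex, with $L(0)=L'(0)=0$ and $L''\le C_5:=3Ce^T$ on $[-T,T]$.

Let $\chi(s)=1/s-1/(e^s-1)$, with $\chi(0)=1/2$. This function is decreasing, since $\chi'(s)=(2\sinh(s/2))^{-2}-s^{-2}<0$. Writing $\psi$ for $\psi(X_1)$, we have
$$L(T)=hE\big[\chi(T\psi)\,T\psi(e^{T\psi}-1)\big],\qquad L'(T)=hE\big[\psi(e^{T\psi}-1)\big].$$
Now $\chi(T\psi)\le\chi(-T)$ in general, and $\chi(T\psi)\le1/2$ if $\psi\ge0$. Since $\psi(e^{T\psi}-1)\ge0$, in both cases $L(T)\le(T-\tau)L'(T)$. Equivalently,
$$T\varepsilon-L(T)\ge\tau\varepsilon-(T-\tau)(L'(T)-\varepsilon).\tag{4.3}$$

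*Upper bound.* If $L'(T)>\varepsilon$, the supremum of $t\varepsilon-L(t)$ over $t\ge0$ is attained in $[0,T]$. Otherwise (4.3) gives $T\varepsilon-L(T)\ge\tau\varepsilon$. Hence
$$\max_{0\le t\le T}\{t\varepsilon-L_{n,x}(\sigma t)\}\ge\min\{I_n(\varepsilon),\tau\varepsilon\}.$$
By the first sentence of the proof, this holds for both signs. By (2.3), the right side equals $I_n(\varepsilon)$ for large $n$.

For $0\le t\le T$ we also have $|L_{\psi_{z,\sigma}}(t)-L_{n,z}(\sigma t)|\le e^Thn^{-2}$. Combining (4.1), Lemma 3.4(a), and (4.2) with $\varepsilon-\rho_n$ in place of $\varepsilon$, we get
$$\Pr(\Delta_n\ge\varepsilon)\le2N_ne^{-m_n(I_n(\varepsilon)-o(1))}=e^{-m_n(I_n(\varepsilon)-o(1))}.$$

*Lower bound.* We use Cramér's change of measure. Choose $x_n\in D$ and an admissible $\sigma_n$ such that the corresponding $\psi$ and $L$ satisfy
$$\sup_{t\ge0}\{t\varepsilon-L(t)\}\le I_n(\varepsilon)+1/n.$$
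By (2.3) and (4.3), for every sufficiently small $\zeta>0$ we have $L'(T)\ge\varepsilon+3\zeta$ for large $n$. Choose $t_n\in(0,T)$ with $L'(t_n)=\varepsilon+2\zeta$, and put $s=\zeta/C_5$. The bound on $L''$ shows that $t_n\pm s\in[-T,T]$.

Let $Q$ be the probability measure with density $\exp\{t_n\bar S-m_n\Lambda_\psi(t_n)\}$, where $\bar S=\bar S(\psi)$. By Markov's inequality, Lemma 3.4(a) and Taylor's formula,
$$\begin{aligned}Q\big(\pm(\bar S/m_n-L'(t_n))\ge\zeta\big)&\le\exp\big\{m_n[\Lambda_\psi(t_n\pm s)-\Lambda_\psi(t_n)\mp sL'(t_n)-s\zeta]\big\}\\&\le\exp\{m_n[-s\zeta/2+o(1)]\}\to0.\end{aligned}$$
Thus $Q(\varepsilon+\zeta<\bar S/m_n<\varepsilon+3\zeta)\ge1/2$ for large $n$. Since $\bar S/m_n=\sigma_n(f_n(x_n)-Ef_n(x_n))$ and eventually $\delta_n<\zeta$,
$$\Pr(\Delta_n\ge\varepsilon)\ge\tfrac12e^{m_n[\Lambda_\psi(t_n)-t_n(\varepsilon+3\zeta)]}\ge e^{-m_n[I_n(\varepsilon)+3T\zeta+o(1)]}.$$
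Letting $\zeta\to0$ proves (2.4).

An independent sample from $f$ satisfies (A1)–(A3) with the same constants. It also satisfies (A4), by the inequality $\mu^2\le\kappa$ of Lemma 3.3. Hence (2.4) holds for it too.

*The range of $\varepsilon$.* Let $v_x=E\phi_n^2(x,X_1)/h$. If $\phi_n\ge0$, then $L_{n,x}(t)\ge v_xt^2/2$ for $t\ge0$, so $\limsup I_n(\varepsilon)\le\varepsilon^2/(2v)$.

In the signed case, $\tau<1$ and $L_{n,x}(t)\ge v_x(e^{-t}-1+t)$ for $t\ge0$. For $y=\varepsilon/v_x<1$ this gives
$$I_n(\varepsilon)\le v_x\{y+(1-y)\log(1-y)\}\le\varepsilon^2/v_x.$$
In both cases (2.3) holds for $\varepsilon<\tau v$. The last assertion follows because $T/2\to\infty$ as $\theta\to\infty$. ■

*Proof of Corollary 2.3* A uniformly continuous density is bounded and attains its maximum, say at $x^*$. Also $Ef_n\to f$ uniformly. With $k_0=\|K\|_\infty$ and $h_n=k_0/b_n$, conditions (A2) and (A4) hold with $\beta=\eta=1$, and (A3) holds by Remarks 2.5(iii). Theorem 2.1 gives the first assertion.

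Next,
$$L_{n,x}(k_0t)=k_0\int\big(e^{tK(y)}-1-tK(y)\big)f(x-b_ny)\,dy.$$
Bounding $f$ by $\|f\|_\infty$ gives $I_n(\varepsilon)\ge k_0J(\varepsilon)$. At $x=x^*$ the integral converges to $\|f\|_\infty\int(e^{tK}-1-tK)$, uniformly for bounded $t\ge0$. For large $n$ it is also at least a fixed positive multiple of $t^2$, so the maximizing values of $t$ remain bounded. Hence $I_n(\varepsilon)\to k_0J(\varepsilon)$, and Theorem 2.2 applies with $\tau=\theta/320$. Small $\varepsilon$ are covered because $J(\varepsilon)\le\varepsilon^2/(2\|f\|_\infty\int K^2)$. ■

## 5. PROOF OF THEOREM 2.4

Both examples are built on a Boolean model of random intervals. Let $p_\ell\ge0$ satisfy $\sum_{\ell\ge1}\ell p_\ell\le1/2$. Declare each block $\{i,\dots,i+\ell-1\}$ of integers *active* with probability $p_\ell$, independently of the other blocks. Let $M_k$ be the greatest length of an active block containing $k$, with $M_k=0$ if there is none. Then $M_k$ is almost surely finite, $\Pr(M_k=0)\ge1/2$, and $\Pr(M_k=\ell)\le\ell p_\ell$ for $\ell\ge1$.

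Let $\omega_k$ be uniform on $(0,1)$ and $\xi_k$ uniform on $\{0,1\}$, all independent of each other and of the blocks. We shall take $Y_k=y(M_k,\omega_k)$, where $y$ is nondecreasing in both arguments and $Y_1$ has a continuous distribution function $H$. Put
$$X_k=\tfrac12\big(H(Y_k)+\xi_k\big).$$
This sequence is stationary with uniform marginals. It is associated, because nondecreasing functions of independent variables are associated and association is preserved under limits in distribution (Esary, Proschan and Walkup, 1967).

Deleting all blocks that contain both $1$ and $1+k$ replaces $X_1,X_{1+k}$ by independent variables which are no larger. It changes nothing unless one of these blocks is active. Consequently
$$r(k)\le\sum_{\ell>k}\ell p_\ell.\tag{5.1}$$
Integrating the covariances of the indicators over the unit square gives $\operatorname{Cov}(X_1,X_{1+k})\le r(k)$. Below, $h=h_n$, and $\mathcal C$ denotes the cell $(1/2-1/h,1/2]$.

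*Part (a).* Fix an integer $q>\alpha/(1-\alpha)$ and take
$$p_\ell=c_\ell(1+\ell)^{-2q-3},\qquad y(M,\omega)=-(1-\omega)(1+M)^{-q}.$$
Then $\sum\ell p_\ell\le1/2$, and $r(k)\le c_k$ by (5.1). Also
$$E(1+M_1)^{2q}\le1+\sum_{\ell\ge1}(1+\ell)^{-2}\le2.$$
Given the blocks, the $Y_k$ are independent and uniform on $(-(1+M_k)^{-q},0)$. Hence $(Y_1,Y_{1+k})$ has a density at most $2$, and the density of $Y_1$ lies between $1/2$ and $2$ on $(-1,0)$. It follows that $(H(Y_1),H(Y_{1+k}))$, and therefore $(X_1,X_{1+k})$, has a density at most $8$.

Let $\ell=\lceil6\varepsilon n/h\rceil$. For large $n$ we have $\ell<n$ and $\ell^{-q}<1/h$. If $M_k\ge\ell$ and $\xi_k=0$, then $0\le1/2-X_k\le\ell^{-q}$, so $X_k\in\mathcal C$.

Let $R_1$ and $R_2$ count the observations in $\mathcal C$ with $k\le\ell$ and with $\ell<k\le n$, respectively. Then $f_n(1/2)=h(R_1+R_2)/n$. Let $\Omega_0$ be the event that the block $\{1,\dots,\ell\}$ is active and at least half of $\xi_1,\dots,\xi_\ell$ vanish. This event has probability at least $p_\ell/2$, is independent of $R_2$, and implies $R_1\ge3\varepsilon n/h$.

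Suppose that $\Pr(\Delta_n\ge\varepsilon)<1/4$. For large $n$, Markov's inequality gives $\Pr(R_1>\varepsilon n/h)\le\ell/(\varepsilon n)\le1/4$. Therefore
$$\Pr\big(R_2\ge(1-2\varepsilon)n/h\big)\ge1/2.$$
On the intersection of this event with $\Omega_0$ we have $f_n(1/2)\ge1+\varepsilon$, and so $\Pr(\Delta_n\ge\varepsilon)\ge p_\ell/4$. The same bound is trivial if $\Pr(\Delta_n\ge\varepsilon)\ge1/4$. Since $\ell=o(n)$, this proves (2.5) with $b=2q+3$.

*Part (b).* We may assume that $\theta\ge2$. Take
$$p_\ell=e^{-\theta\ell}/\ell,\qquad y(M,\omega)=M+\omega.$$
Then $\sum\ell p_\ell\le1/2$, and (A1) follows from (5.1). For large $n$, let $\ell=\lfloor\theta^{-1}\log(h/4)\rfloor$. We have
$$\Pr(M_1\ge\ell)\ge1-(1-p_\ell)^\ell\ge e^{-\theta\ell}/2\ge2/h.$$
Thus $M_k<\ell$ implies $H(Y_k)\le1-2/h$, and hence, almost surely, $X_k\notin\mathcal C$.

If no active block of length at least $\ell$ meets $\{1,\dots,n\}$, the cell $\mathcal C$ is therefore empty and $\Delta_n\ge1$. This event has probability
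$$\prod_{j\ge\ell}(1-p_j)^{n+j-1}\ge\exp\Big\{-2\Big(\frac n\ell+1\Big)\sum_{j\ge\ell}e^{-\theta j}\Big\}\ge\exp\Big\{-\frac{16e^\theta}{h}\Big(\frac n\ell+1\Big)\Big\}.$$
Since $\ell\sim\theta^{-1}\log h$, part (b) follows. ■

## References

[1] Bagai, I. and Prakasa Rao, B. L. S. (1991). 'Estimation of the survival function for stationary associated processes', *Statist. Probab. Letters*, **12**, 385–391.

[2] Bagai, I. and Prakasa Rao, B. L. S. (1995). 'Kernel-type density and failure rate estimation for associated sequences', *Ann. Inst. Statist. Math.*, **47**, 253–266.

[3] Dewan, I. and Prakasa Rao, B. L. S. (1999). 'A general method of density estimation for associated random variables', *J. Nonparametr. Statist.*, **10**, 405–420.

[4] Douge, L. (2007). 'Vitesses de convergence dans la loi forte des grands nombres et dans l'estimation de la densité pour des variables aléatoires associées', *C. R. Math. Acad. Sci. Paris*, **344**, 515–518.

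[5] Doukhan, P. and Neumann, M. H. (2007). 'Probability and moment inequalities for sums of weakly dependent random variables, with applications', *Stochastic Process. Appl.*, **117**, 878–903.

[6] Esary, J., Proschan, F. and Walkup, D. (1967). 'Association of random variables, with applications', *Ann. Math. Statist.*, **38**, 1466–1474.

[7] Földes, A. and Révész, P. (1974). 'A general method for density estimation', *Studia Sci. Math. Hungar.*, **9**, 81–92.

[8] Gao, F. (2003). 'Moderate deviations and large deviations for kernel density estimators', *J. Theoret. Probab.*, **16**, 401–418.

[9] Henriques, C. and Oliveira, P. E. (2005). 'Exponential rates for kernel density estimation under association', *Statist. Neerlandica*, **59**, 448–466.

[10] Ioannides, D. A. and Roussas, G. G. (1999). 'Exponential inequality for associated random variables', *Statist. Probab. Letters*, **42**, 423–431.

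[11] Kallabis, R. S. and Neumann, M. H. (2006). 'An exponential inequality under weak dependence', *Bernoulli*, **12**, 333–350.

[12] Louani, D. (1998). 'Large deviations limit theorems for the kernel density estimator', *Scand. J. Statist.*, **25**, 243–253.

[13] Masry, E. (2002). 'Multivariate probability density estimation for associated processes: strong consistency and rates', *Statist. Probab. Letters*, **58**, 205–219.

[14] Merlevède, F., Peligrad, M. and Rio, E. (2009). 'Bernstein inequality and moderate deviations under strong mixing conditions', In: *High Dimensional Probability V*, IMS Collections, **5**, 273–292.

[15] Newman, C. M. (1980). 'Normal fluctuations and the FKG inequalities', *Comm. Math. Phys.*, **74**, 119–128.

[16] Roussas, G. G. (1991). 'Kernel estimates under association: strong uniform consistency', *Statist. Probab. Letters*, **12**, 393–403.
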